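# Compressive Nearest Neighbours Revisited: A Short Proof via Disjoint Balls

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kabán (2015) bounded the generalisation error of the nearest neighbour rule (NN) on randomly projected data, when the projection dimension $k$ is at least of the order of the squared metric entropy integral of the normalised chords of the input domain. That proof imports the near-isometry theorem of Klartag and Mendelson, covers the projected domain with boxes, and optimises their size. Here we give a shorter proof from first principles. A single comparison of volumes replaces the box argument and saves a factor of $\sqrt k$. This saving pays for any constant distortion, so a near-isometry is unnecessary, and the crude embedding that we use instead follows from Markov's inequality and the triangle inequality. We recover the original bound with its stated constants, and improve its rate in the sample size $N$ from $N^{-1/(k+1)}$ to $N^{-1/k}$.

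**Keywords:** Nearest neighbours, Random projection, Metric entropy, Sample complexity

## 1. Introduction

How faithful must a random projection be for nearest neighbour learning to succeed on the projected data? Kabán (2015) showed that, when the input domain has a small metric size, the learning rate is governed by the projection dimension rather than the ambient dimension. The analysis rests on a theorem of Klartag & Mendelson (2005) from empirical process theory, by which the projection preserves all distances in the domain almost exactly.

That accuracy is needed there because the distortion enters the final bound as a factor. However, the bound also contains the square root of the projection dimension, which comes from covering the projected domain with boxes. Once this loss is avoided, there is room to spare for a projection that distorts distances by a constant factor.

In this paper we turn this observation into a complete proof with two short steps. We first show directly that the distortion is at most nine. We then treat the query as one more sample point, and surround each projected point with a ball reaching half way to its nearest neighbour. These balls are disjoint, so on average they are small. Both techniques are classical, and we give their sources below. Our contribution is to show that together they yield the whole theorem, in a stronger form, without any quoted embedding theorem, concentration theorem or learning-theoretic lemma.

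## 2. Preliminaries and Tools

All norms are Euclidean and all logarithms are natural. The input domain $\mathcal X\subset\mathbb R^d$ is a bounded Borel set with at least two points, and $\Delta$ is its diameter.

**Definition 1 (Metric entropy)** *A set is $\alpha$-separated if its distinct points are at least $\alpha$ apart. For a bounded set $T\subset\mathbb R^d$, let $H(\alpha,T)$ be the logarithm of the largest size of an $\alpha$-separated subset of $T$.*

The function $H(\cdot,T)$ is non-increasing. Every point of $T$ lies within $\alpha$ of a largest $\alpha$-separated subset, since otherwise it could be added to that subset.

**Definition 2 (Normalised chords and their entropy integral)**

$$T=\Big\{\frac{a-b}{\|a-b\|}: a,b\in\mathcal X,\ a\ne b\Big\},\qquad \gamma=\gamma(T)=\int_0^1\sqrt{H(\alpha,T)}\,d\alpha. \tag{1}$$

The next lemma is all that we need to know about random matrices.

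**Lemma 3** *Let $R$ be a $k\times d$ matrix of i.i.d. Gaussian or Rademacher entries, scaled to have mean $0$ and variance $1/k$. Let $\delta\in(0,1)$ and*

$$k\ge 2^{14}\big(\gamma^2+\log(2/\delta)\big). \tag{2}$$

*Then, with probability at least $1-\delta$,*

$$\tfrac14\|a-b\|\le\|Ra-Rb\|\le\tfrac94\|a-b\|\qquad\text{for all }a,b\in\mathcal X. \tag{3}$$

**Proof.** *One vector.* For a unit vector $v$, the variable $k\|Rv\|^2$ is a sum of $k$ independent copies of $Z^2$, where $Z=\sqrt k\,(Rv)_1$ and $\mathrm EZ^2=1$. The even moments of $Z$ are at most those of a standard Gaussian $g$. Indeed, on expanding them only monomials with all exponents even survive, and $1\le \mathrm Eg^{2l}$ for every $l$. Using also $e^{-t}\le1-t+t^2/2$ for $t\ge0$, we get

$$\mathrm Ee^{-Z^2/4}\le1-\tfrac14+\tfrac3{32}\le e^{-5/32},\qquad \mathrm Ee^{Z^2/4}\le \mathrm Ee^{g^2/4}=\sqrt2 .$$

By Markov's inequality and homogeneity, for every $v\in\mathbb R^d$ and $s\ge0$,

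$$\Pr\big(\|Rv\|<\tfrac12\|v\|\big)\le e^{k/16}e^{-5k/32}=e^{-3k/32}, \tag{4}$$

$$\Pr\big(\|Rv\|>2\sqrt{1+s/k}\,\|v\|\big)\le 2^{k/2}e^{-k-s}\le e^{-k/2-s}. \tag{5}$$

*All chords.* For $j\ge5$, let $T_j$ be a largest $2^{-j}$-separated subset of $T$, and put $H_j=\log|T_j|$. Since $H(\cdot,T)$ is non-increasing,

$$H_5\le2^{10}\gamma^2\le k/16,\qquad \sum_{j\ge6}2^{-j}\sqrt{H_j}\le2\gamma .$$

For $j\ge6$, assign to each $v\in T_j$ a point $v'\in T_{j-1}$ with $\|v-v'\|\le2^{1-j}$, and call $v-v'$ a link of level $j$.

To each point of $T_5$ apply (4), and (5) with $s=0$. To each link of level $j$ apply (5) with $s=H_j+j$. The probability that any of these events occurs is at most

$$2e^{k/16}e^{-3k/32}+e^{-k/2}\sum_{j\ge6}e^{-j}\le3e^{-k/32}\le\delta .$$

Suppose that none occurs, so that $\frac12\le\|Rv\|\le2$ on $T_5$. Each point of $\bigcup_jT_j$ is a point of $T_5$ plus at most one link of each level. The images of these links have total length at most

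$$\sum_{j\ge6}2^{2-j}\Big(1+\frac{\sqrt{H_j}+j}{\sqrt k}\Big)\le\frac18+\frac{8\gamma+1}{\sqrt k}\le\frac14,$$

because (2) gives $\sqrt k\ge\max\{128\gamma,100\}$. Hence $\frac14\le\|Rv\|\le\frac94$ on $\bigcup_jT_j$. This set is dense in $T$, so (3) follows. ■

Up to constants, Lemma 3 is the fixed-distortion case of the theorem of Klartag & Mendelson (2005); see also Boucheron et al. (2013, Theorem 13.15). Later proofs of that theorem, such as those of Dirksen (2016) and Liaw et al. (2017), use Bernstein-type inequalities to control the increments of a centred process. Here nothing is centred, since the links only have to stay short.

The moment comparison above follows Achlioptas (2003), and summing over dyadic nets is the chaining method of Dudley (1967). Arguments that use a lower bound on one coarse net and only upper bounds on the links appear in Indyk & Naor (2007) for doubling sets, and in Clarkson (2008) and Eftekhari & Wakin (2015) for manifolds.

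## 3. Generalisation error and sample complexity of the compressive nearest neighbour rule

The training set $S=\{(x_1,y_1),\dots,(x_N,y_N)\}$ and the query $(x_0,y_0)$ are drawn independently from a distribution $\mathcal D$ on $\mathcal X\times\{0,1\}$. We write $\eta(x)=\Pr(y_0=1\mid x_0=x)$, and $err(h)$ for the probability that a classifier $h$ mislabels the query. The Bayes classifier $h^*$ has $err(h^*)=\mathrm E\min\{\eta(x_0),1-\eta(x_0)\}$.

### 3.1. Nearest Neighbour

The NN classifier $h_S$ predicts the label of the training input closest to the query. Ties may be broken by any rule that ignores the labels.

Cover & Hart (1967) showed that its limiting error is at most $2\,err(h^*)$, and our proof starts from their calculation. For Lipschitz $\eta$, Shalev-Shwartz & Ben-David (2014, Theorem 19.3) obtained the finite sample rate $N^{-1/(d+1)}$ by dividing the domain into boxes and bounding the probability that the query falls into an empty one.

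We use instead the disjoint ball argument from the study of nearest neighbour distances, for which see Liitiäinen et al. (2008) and Biau & Devroye (2015, Chapter 2). Each point chooses its own radius, so there is no scale to tune.

### 3.2. Compressive Nearest Neighbour

The compressive classifier $h^R_{S_R}$ applies the NN rule to the query $Rx_0$ and the training set $S_R=\{(Rx_i,y_i)\}_{i=1}^N$. We write $N_R(x_0)$ for the training input that it selects. Rescaling $R$ does not change this classifier, so the variance of the entries may be taken to be $1/k$. The result we set out to prove is the following.

**Theorem 4 (Kabán (2015): Theorem 6)** *There is an absolute constant $c$ with the following property. Suppose that $\mathcal X\subseteq[-1,1]^d$, that $\eta$ is $L$-Lipschitz, and that $R$ is a $k\times d$ matrix, $k<d$, of i.i.d. centred Gaussian or Rademacher entries of variance $\sigma^2$. If $\delta,\zeta\in(0,1)$ and $k\ge c\,\zeta^{-2}(\gamma^2+\log(2/\delta))$, then with probability at least $1-\delta$ over $R$,*

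$$\mathrm E_S[err(h^R_{S_R})]\le2\,err(h^*)+2\sqrt2\left(L\sqrt d\sqrt{\frac{1+\zeta}{1-\zeta}}\right)^{\frac k{k+1}}(eN)^{-\frac1{k+1}}\sqrt k . \tag{6}$$

The original leaves $c$ unspecified, inside an $\Omega(\cdot)$. It also writes $\mathcal X=[-1,1]^d$, while its applications take $T$ from the subset on which the data lie. Allowing any subset covers both readings.

Reeve & Brown (2017) later obtained minimax rates for compressive rules with many neighbours. They assume a manifold structure together with margin and regularity conditions, and use the embedding theorem of Dirksen (2016).

### 3.3. Main Result

**Theorem 5** *Suppose that $\eta$ is $L$-Lipschitz, and that $R$ is a $k\times d$ matrix of i.i.d. centred Gaussian or Rademacher entries. If $\delta\in(0,1)$ and $k$ satisfies (2), then with probability at least $1-\delta$ over $R$, for all $N\ge1$,*

$$\mathrm E_S[err(h^R_{S_R})]\le2\,err(h^*)+\min\big\{1,\ 27L\Delta N^{-1/k}\big\}. \tag{7}$$

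This contains Theorem 4, as well as its version for balls (Kabán, 2015, Corollary 7).

**Corollary 6** *Theorem 4 holds with $c=2^{14}$. If instead $\mathcal X$ lies in a ball of radius $\rho$, it holds with $\rho$ in place of $\sqrt d$.*

Solving (7) for $N$ gives the sample complexity.

**Corollary 7** *Under the conditions of Theorem 5, with probability at least $1-\delta$, every sample size $N\ge(27L\Delta/\epsilon)^k$ ensures $\mathrm E_S[err(h^R_{S_R})]\le2\,err(h^*)+\epsilon$.*

**Proof [of Theorem 5].** By Lemma 3, it suffices to prove (7) for a fixed $R$ that satisfies (3).

Given the inputs and the selected neighbour, the true and predicted labels are independent, with means $p=\eta(x_0)$ and $q=\eta(N_R(x_0))$. They differ with probability

$$p(1-q)+q(1-p)=2p(1-p)+(q-p)(1-2p)\le2\min\{p,1-p\}+|p-q| .$$

Taking expectations,

$$\mathrm E_S[err(h^R_{S_R})]\le2\,err(h^*)+\mathrm E|p-q|. \tag{8}$$

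Now put the query on the same footing as the training inputs. With $i,j$ ranging over $0,\dots,N$, let

$$r_i=\min_{j\ne i}\|Rx_i-Rx_j\| .$$

The open balls with centres $Rx_i$ and radii $r_i/2$ are disjoint, because $(r_i+r_j)/2\le\|Rx_i-Rx_j\|$ for $i\neq j$. (A ball of radius zero is empty.) They all lie within $3D/2$ of $Rx_0$, where $D$ is the diameter of $R\mathcal X$. Comparing volumes in $\mathbb R^k$ gives $\sum_{i=0}^Nr_i^k\le(3D)^k$. The $r_i$ are identically distributed, so

$$\mathrm Er_0\le(\mathrm Er_0^k)^{1/k}\le3DN^{-1/k}. \tag{9}$$

By (3) we have $D\le\frac94\Delta$ and $|p-q|\le L\|x_0-N_R(x_0)\|\le4Lr_0$. Therefore $\mathrm E|p-q|\le27L\Delta N^{-1/k}$. Since also $|p-q|\le1$, (8) gives (7). ■

**Proof [of Corollary 6].** The cube lies in a ball of radius $\rho=\sqrt d$, so it is enough to treat balls, where $\Delta\le2\rho$. The assumption on $k$ implies (2). Since $\min\{1,t\}\le t^{k/(k+1)}$ and $e<54$, the last term of (7) is at most

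$$(54L\rho)^{\frac k{k+1}}N^{-\frac1{k+1}}\le54\,(L\rho)^{\frac k{k+1}}(eN)^{-\frac1{k+1}} .$$

Now (6) follows, because $\frac{1+\zeta}{1-\zeta}\ge1$, and $\sqrt k\ge100$ gives $54\le2\sqrt2\sqrt k$. ■

This completes the proof of Theorem 4. Nothing below is needed for it.

#### 3.3.1. Weakening the Lipschitz condition

Kabán (2015) also treats the probabilistic Lipschitzness of Urner (2013). For a given function $\phi$, this asks that the set

$$B=\big\{x:\ \Pr\nolimits_{x'}\big(|\eta(x)-\eta(x')|>L\|x-x'\|\big)>0\big\}$$

have probability at most $\phi(1/L)$, where $x'$ is a random input. If $x_0\notin B$, then almost surely the Lipschitz inequality holds between $x_0$ and all $N$ training inputs, which is all that our proof uses. If $x_0\in B$, we use $|p-q|\le1$. So (6) and (7) remain valid with $\phi(1/L)$ added on the right.

### 3.4. Consequence for dataspace Nearest Neighbour

As in Theorem 10 of Kabán (2015), the guarantee passes to the uncompressed rule. One good matrix is enough for this, so no failure probability appears.

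**Theorem 8** *If $\eta$ is $L$-Lipschitz and the integer $k$ satisfies (2) for some $\delta\in(0,1)$, then*

$$\mathrm E_S[err(h_S)]\le2\,err(h^*)+\min\big\{1,\ 27L\Delta N^{-1/k}\big\}.$$

**Proof.** By Lemma 3, some $R$ satisfies (3). The true nearest neighbour of $x_0$ is no farther from it than $N_R(x_0)$, and hence lies within $4r_0$. The proof of Theorem 5 now applies with $q$ equal to the value of $\eta$ at this neighbour. ■

**Discussion.** The original proof quotes two results: the Klartag–Mendelson theorem, and a lemma on the probability of an empty box. It then conditions on whether the query's box is empty, optimises the side length, and bounds an auxiliary numerical sequence. Here Lemma 3, proved in full, replaces the first quoted result, and the single estimate (9) replaces all the rest.

The constant $2^{14}$ was chosen for easy arithmetic, and the learning argument is not tied to it. Suppose that any $R$ is known to preserve squared distances on $\mathcal X$ within factors $1\pm\zeta$. The same lines then give $6\sqrt{(1+\zeta)/(1-\zeta)}$ in place of $54$, which yields (6) for every $k\ge5$.

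## 4. An illustration: the fine scales cannot be ignored

The sum over scales in Lemma 3 is the longest remaining step, and one might hope to replace it with a single net of fixed resolution. The following example shows that, for Rademacher matrices, Theorem 4 becomes false if the integral in (1) starts at any fixed $\alpha_0\in(0,1)$.

Fix $k$ and an integer $m>4/\alpha_0^2$. Let $e_1,\dots,e_d$ be the standard basis, and list the $m$-element subsets of $\{2,\dots,d\}$ as $I_1,\dots,I_M$. Define

$$w_l=e_1-\frac1m\sum_{i\in I_l}e_i,\qquad a_0=0,\qquad a_l=\frac{w_1+\dots+w_l}{M}.$$

Let the inputs be uniform on $\mathcal X=\{a_0,\dots,a_M\}\subset[-1,1]^d$, and label $a_l$ by the parity of $l$. Then $err(h^*)=0$, and $\eta$ is Lipschitz because $\mathcal X$ is finite.

Every chord is a multiple of a vector $e_1+z$ with $z\perp e_1$ and $\|z\|\le m^{-1/2}$. So $T$ lies within $m^{-1/2}<\alpha_0/2$ of $\{\pm e_1\}$, and $H(\alpha,T)=\log2$ for $\alpha_0\le\alpha\le1$. At these scales the domain has the entropy of a line segment, whatever $d$ is.

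As $d\to\infty$, however, the probability that $m$ further columns of $R$ equal its first column tends to one. In that event $Rw_l=0$ for some $l$, so the oppositely labelled points $a_{l-1}$ and $a_l$ have the same image. The error is then at least $1/(M+1)$ for every $N$, whereas the right side of (6) tends to zero as $N\to\infty$.

## 5. Conclusions

We gave a self-contained proof of Kabán's bound for compressive nearest neighbours. The metric entropy integral serves only to keep the distortion below a constant, and the learning rate then comes from comparing volumes in the projected space. The resulting bound has a better exponent and contains neither $\zeta$ nor $\sqrt k$. It would be interesting to know which other compressive learning guarantees, at present derived from near-isometries, need only bounded distortion.

## References

D. Achlioptas. Database-friendly random projections: Johnson–Lindenstrauss with binary coins. Journal of Computer and System Sciences, 66(4):671–687, 2003.

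G. Biau, L. Devroye. Lectures on the Nearest Neighbor Method. Springer, 2015.

S. Boucheron, G. Lugosi, P. Massart. Concentration Inequalities: A Nonasymptotic Theory of Independence. Oxford University Press, 2013.

K. Clarkson. Tighter bounds for random projections of manifolds. Symposium on Computational Geometry, 2008.

T. Cover, P. Hart. Nearest neighbor pattern classification. IEEE Transactions on Information Theory, 13:21–27, 1967.

S. Dirksen. Dimensionality reduction with subgaussian matrices: a unified theory. Foundations of Computational Mathematics, 16:1367–1396, 2016.

R. M. Dudley. The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. Journal of Functional Analysis, 1:290–330, 1967.

A. Eftekhari, M. B. Wakin. New analysis of manifold embeddings and signal recovery from compressive measurements. Applied and Computational Harmonic Analysis, 39(1):67–109, 2015.

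P. Indyk, A. Naor. Nearest neighbor preserving embeddings. ACM Transactions on Algorithms, 3(3), Article 31, 2007.

A. Kabán. A new look at nearest neighbours: Identifying benign input geometries via random projections. Asian Conference on Machine Learning 2015, PMLR 45:65–80.

B. Klartag, S. Mendelson. Empirical processes and random projections. Journal of Functional Analysis, 225:229–245, 2005.

C. Liaw, A. Mehrabian, Y. Plan, R. Vershynin. A simple tool for bounding the deviation of random matrices on geometric sets. Geometric Aspects of Functional Analysis, Springer, 2017. arXiv:1603.00897.

E. Liitiäinen, A. Lendasse, F. Corona. Bounds on the mean power-weighted nearest neighbour distance. Proceedings of the Royal Society A, 464(2097):2293–2301, 2008.

H. W. J. Reeve, G. Brown. Minimax rates for cost-sensitive learning on manifolds with approximate nearest neighbours. Algorithmic Learning Theory, 2017. arXiv:1803.00310.

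S. Shalev-Shwartz, S. Ben-David. Understanding Machine Learning: From Theory to Algorithms. Cambridge University Press, 2014.

R. Urner. Learning with non-Standard Supervision. PhD thesis, University of Waterloo, 2013.
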